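# Sharp Safety Margins for the Exact Absolute Value Penalty Function Method over All Convex Realizations of an Interval-Valued Objective

Claude

*Autonomous unpublished manuscript*

**Abstract** An interval-valued objective encloses an unknown real-valued one. We ask how much a penalty parameter obtained from Lagrange multipliers must be enlarged to be exact for every convex function in the enclosure. The endpoint functions and inequality constraints are convex, possibly nondifferentiable, and the equality constraints are affine. We give a formula for the worst-case threshold and show that, for a fixed right-hand side, no function of the nominal threshold and the interval width bounds it. For varying right-hand sides there is a universal bound. Take the larger of $c_0>0$ and the threshold of the upper endpoint function, and multiply it by $\rho>1$. Consider the right-hand sides in a compact set at which the optimal value interval has length at most $\varepsilon$. Those at which this parameter falls below the worst-case threshold occupy no more volume than an $l_1$ boundary layer of thickness $\varepsilon/(c_0(\rho-1-\ln\rho))$. The bound is best possible for every box and, if all constraints are equalities, for every convex body. For isotropic Gaussian right-hand sides, the failure probability grows at most like the square root of the logarithm of the number of constraints. More generally, a positive continuous nondecreasing margin $t(c)$ admits a universal bound if and only if $\int^\infty t(c)^{-2}\,dc<\infty$.

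**Keywords** Interval-valued optimization problem · Exact absolute value penalty function method · LU-optimal solution · Convex realization · Stability of Lagrange multipliers

**Mathematics Subject Classification** 90C25 · 90C31 · 49M30

## 1 Introduction

Interval-valued optimization deals with objectives known only through a lower and an upper estimate. One line of research orders the resulting intervals and looks for nondominated points, as in Ishibuchi and Tanaka [1] and in Wu's theory of LU-optimality [2]. Another looks for statements valid for every realization of the data, such as the optimal value bounds of Hladík [3].

The exact $l_1$ penalty function goes back to Eremin [4] and Zangwill [5]. For a real-valued convex problem, its threshold is governed by the Lagrange multipliers (see Bertsekas [6]). Jayswal and Banerjee [7] applied it to differentiable interval-valued problems. Antczak [8] treated convex nondifferentiable problems with inequality and equality constraints. He proved that a Karush-Kuhn-Tucker point is an LU-minimizer of the penalized problem once the parameter is at least the largest absolute value of its constraint multipliers. Khatri and Prasad [9] considered several interval-valued objectives.

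These results concern the endpoint functions and their weighted sums. The unknown objective need not be such a sum, and better data will replace the given interval by a narrower one. This raises the question studied here: *what must be added to the parameter of [8] so that it is exact for every convex objective, and every convex interval-valued objective, inside the given one?*

The usual estimate of multipliers through a Slater point (see, for example, [10]) gives a parameter that depends on the Slater margin. Genericity theorems, such as those of Spingarn and Rockafellar [11] and Drusvyatskiy and Lewis [12], give stability after almost every perturbation, but with no rate. The quantitative estimates for gradients of convex functions in [13,14] involve Lipschitz constants and dimensional factors.

In this paper, we give an answer that involves no Slater margin, no Lipschitz constant and no dependence on the number of variables. We first compute the worst-case threshold. We then let the right-hand side vary and bound the volume of the set on which a safety rule fails while the optimal value interval has length at most $\varepsilon$ (Theorem 3.1). The bound cannot be improved on any box (Theorem 3.2). For an isotropic Gaussian right-hand side, the dependence on the number $N$ of constraints is only of order $\sqrt{\ln N}$ (Corollary 3.1). For objectives of width at most $\varepsilon$, the rule can be applied to the multipliers of a single Karush-Kuhn-Tucker point with prescribed weights (Corollary 3.2).

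The main tool is a contact set argument of Alexandrov-Bakelman-Pucci type [15], as in Jensen's lemma [16, Lemma A.3]. We apply it to the optimal value function, replacing the usual paraboloid by a comparison function obtained from an integral equation determined by the rule. In one variable, exceptional sets of finite length and comparison functions are familiar from Borel's growth lemma and the Wiman-Valiron method [17]. Arguing one coordinate at a time, however, costs a factor $N$. The factor $\sqrt{\ln N}$ is the one in Nazarov's anti-concentration inequality (see [18]).

## 2 Preliminaries and Convex Realizations

Let $S\subset\mathbb R^n$ be nonempty, open and convex. Put $I=\{1,\dots,m\}$ and $J=\{m+1,\dots,N\}$, where $N=m+q\ge1$. Throughout, $f^L\le f^U$ and $g_i$, $i\in I$, are finite convex functions on $S$, and $h_j$, $j\in J$, are affine. We write $f=[f^L,f^U]$, $f_\lambda=(1-\lambda)f^L+\lambda f^U$ and $a^+=\max\{a,0\}$.

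For a right-hand side $b\in\mathbb R^N$, consider the problem
$$
(P_b)\qquad \min f(x)\quad\text{s.t.}\quad x\in D(b),
$$
where
$$
D(b)=\{x\in S:\ g_i(x)+b_i\le0,\ i\in I,\quad h_j(x)+b_j=0,\ j\in J\}.
$$
The set $B=\{b:D(b)\neq\emptyset\}$ is convex. The $l_1$ penalty term is
$$
p_b(x)=\sum_{i\in I}(g_i(x)+b_i)^++\sum_{j\in J}|h_j(x)+b_j|.
$$
A point is *LU-optimal* on a set if no point of that set decreases one endpoint of the objective without increasing the other.

**Definition 2.1** A *realization* of $f$ is a convex function $\varphi$ with $f^L\le\varphi\le f^U$ on $S$. A *refinement* of $f$ is a function $\tilde f=[\varphi,\psi]$, where $\varphi\le\psi$ are realizations. A parameter $c>0$ is *exact* for $\tilde f$ at $b$ if the LU-optimal points of $\tilde f$ on $D(b)$ are precisely those of $\tilde f+cp_b$ on $S$.

The function $f$ is a refinement of itself, and so is $[\varphi,\varphi]$ for each realization $\varphi$.

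The optimal value function $v_\varphi(b)=\inf_{D(b)}\varphi$ is convex, with effective domain $B$. We write $v^L$ and $v^U$ for those of $f^L$ and $f^U$. The length of the optimal value interval is
$$
w(b)=v^U(b)-v^L(b),
$$
with $w(b)=+\infty$ unless both values are finite.

**Definition 2.2** For $b\in B$, the *threshold* of a realization $\varphi$ and the *worst-case threshold* are
$$
c(\varphi,b)=\sup_{x\in S\setminus D(b)}\frac{(v_\varphi(b)-\varphi(x))^+}{p_b(x)},
\qquad
\hat c(b)=\sup_\varphi c(\varphi,b),
$$
where an empty supremum is zero. The *nominal threshold* is $c^U(b)=c(f^U,b)$.

The penalty term is associated with the polytope
$$
K=\{y\in\mathbb R^N:\ \|y\|_1\le1,\ y_i\ge0\text{ for }i\in I\},
$$
whose support function is
$$
\sigma(\xi)=\max\{0;\ \xi_i,\ i\in I;\ |\xi_j|,\ j\in J\}.
$$

A point $\bar x\in D(b)$ is a *Karush-Kuhn-Tucker point* with weight $\lambda\in[0,1]$ and multiplier $\xi$ if $\xi_i\ge0$ and $\xi_i(g_i(\bar x)+b_i)=0$ for $i\in I$, and $\bar x$ minimizes $f_\lambda+\sum_I\xi_ig_i+\sum_J\xi_jh_j$ on $S$. In that case $f_\lambda+\sigma(\xi)p_b\ge f_\lambda(\bar x)$ on $S$, so
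$$
c(f_\lambda,b)\le\sigma(\xi). \tag{1}
$$
The number $\sigma(\xi)$ is the parameter in [8, Theorem 3.1].

We use the following facts from Rockafellar [19].

- A convex function that is finite at an interior point of its effective domain is proper. It is subdifferentiable on that interior and differentiable almost everywhere on it (Theorems 7.2, 23.4 and 25.5).
- If finite convex functions $u_k$ converge pointwise to a finite function $u$ on an open convex set, and $z_k\to z$ in that set, then the distance from any $\xi_k\in\partial u_k(z_k)$ to $\partial u(z)$ tends to zero (Theorem 24.5).
- If two finite convex functions are nowhere both negative on a convex set, then some convex combination of them is nonnegative on it (Theorem 21.1).

The next lemma is the classical relation between thresholds and multipliers.

**Lemma 2.1** *Let $b\in\operatorname{int}B$, let $v_\varphi(b)$ be finite, and let $\xi\in\partial v_\varphi(b)$. Then $c(\varphi,b)\le\sigma(\xi)$, with equality if $v_\varphi$ is differentiable at $b$.*

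*Proof* For $x\in S$, put $r_i=(g_i(x)+b_i)^+$ and $r_j=h_j(x)+b_j$. Then $r\in p_b(x)K$ and $x\in D(b-r)$. Hence
$$
\varphi(x)\ge v_\varphi(b)-\langle\xi,r\rangle\ge v_\varphi(b)-\sigma(\xi)p_b(x).
$$
Conversely, let $y\in K$ and $\tau>0$. Since $p_b\le\tau$ on $D(b-\tau y)$, we have $v_\varphi(b-\tau y)\ge v_\varphi(b)-\tau c(\varphi,b)$. At a point of differentiability, this gives $\langle\xi,y\rangle\le c(\varphi,b)$. ∎

Finally, $|\cdot|$ applied to a set denotes Lebesgue measure, and $Q\ominus C=\{z:z+C\subset Q\}$. A *convex body* is a compact convex set with nonempty interior, and a *box* is a product of nondegenerate compact intervals. For a proper convex function $v$ with conjugate $v^*$, put
$$
G_v(b,\xi)=v(b)+v^*(\xi)-\langle\xi,b\rangle\ge0 .
$$

## 3 The Exact $l_1$ Penalty Function Method for All Convex Realizations

We first show that $\hat c(b)$ is the threshold for all refinements, and compute it. No constraint qualification is needed.

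**Proposition 3.1** *Let $b\in B$.*

*(i) Every $c>\hat c(b)$ is exact for every refinement of $f$.*

*(ii) If $f^L$ has compact sublevel sets and $0<c<\hat c(b)$, then $c$ is not exact for some refinement.*

*(iii) For $x\in S\setminus D(b)$, put*
$$
d(x)=\inf\{\theta(f^U(y)-f^L(x)):\ y\in S,\ 0<\theta\le1,\ (1-\theta)x+\theta y\in D(b)\}.
$$
*Then $\hat c(b)=\sup_{x\in S\setminus D(b)}d(x)^+/p_b(x)$.*

*Proof* (i) Let $\tilde f$ be a refinement and $x\in S\setminus D(b)$. We claim that, for some $z\in D(b)$, each endpoint of $\tilde f(z)$ is strictly smaller than the corresponding endpoint of $\tilde f(x)+cp_b(x)$. Otherwise, some $\lambda\in[0,1]$ satisfies
$$
\inf_{D(b)}\tilde f_\lambda\ge\tilde f_\lambda(x)+cp_b(x).
$$
The realization $\tilde f_\lambda$ would then have threshold at least $c$, which is impossible.

Thus every infeasible point is dominated by a feasible one in the penalized problem. Since domination is transitive and the two objectives agree on $D(b)$, the two LU-optimal sets coincide.

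(ii) Choose a realization with $c(\varphi,b)>c$. The function $\varphi+cp_b$ attains its minimum on $S$. This minimum is smaller than $v_\varphi(b)$, so the minimizers are infeasible.

(iii) For every realization and every pair $(y,\theta)$ in the definition of $d(x)$, convexity gives
$$
v_\varphi(b)-\varphi(x)\le\theta(\varphi(y)-\varphi(x))\le\theta(f^U(y)-f^L(x)).
$$
For the reverse inequality, let $\varphi_x$ be the lower boundary function of the convex hull of $\operatorname{epi}f^U$ and the point $(x,f^L(x))$. This hull lies in $\operatorname{epi}f^L$, so $\varphi_x$ is a realization with $\varphi_x(x)=f^L(x)$. By construction, $v_{\varphi_x}(b)-\varphi_x(x)=d(x)$. ∎

**Proposition 3.2** *If $b\in\operatorname{int}B$ and $w(b)<\infty$, then*
$$
\hat c(b)\le\sup\{\sigma(\xi):\ G_{v^U}(b,\xi)\le w(b)\}. \tag{2}
$$
*Equality holds if $m=0$ and $w(b)>0$.*

*Proof* Let $\varphi$ be a realization and $\xi\in\partial v_\varphi(b)$. For all $b'$,
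$$
v^U(b')\ge v_\varphi(b')\ge v^L(b)+\langle\xi,b'-b\rangle .
$$
This means that $G_{v^U}(b,\xi)\le w(b)$, and Lemma 2.1 gives (2).

Now let $m=0$ and $G_{v^U}(b,\xi)<w(b)$. The affine function
$$
\alpha(x)=-\langle\xi,h(x)\rangle-(v^U)^*(\xi)
$$
satisfies $\alpha(x)\le v^U(-h(x))\le f^U(x)$. On $D(b)$, it equals a constant greater than $v^L(b)$. Hence the realization $\varphi=\max\{f^L,\alpha\}$ agrees with $\alpha$ near some $\bar x\in D(b)$, and $v_\varphi(b)=\alpha(\bar x)$.

The affine map $h$ is onto, because $B=-h(S)$ has interior points. For any coordinate vector $e_j$ and small $\tau>0$, we can therefore choose $x$ near $\bar x$ with $h(x)+b=\pm\tau e_j$. This shows that $c(\varphi,b)\ge\sigma(\xi)$. If $w(b)>0$, every $\xi$ in (2) is a limit of such vectors: take convex combinations with an element of $\partial v^U(b)$. ∎

We now compare $\hat c$ with the nominal threshold.

**Definition 3.1** Let $c_0\ge0$, and let $t:[c_0,\infty)\to(0,\infty)$ be continuous and nondecreasing. The *safety rule* with margin $t$ is
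$$
R(s)=\bar s+t(\bar s),\qquad \bar s=\max\{s,c_0\},
$$
with $R(+\infty)=+\infty$. For $\varepsilon>0$, its *failure set* is
$$
E=\{b\in B:\ w(b)\le\varepsilon,\ \hat c(b)>R(c^U(b))\}.
$$

The size of $E$ turns out to be governed by the function
$$
\Lambda=\sum_{k=0}^\infty T^k(1/t),
\qquad\text{where}\quad
(Tu)(s)=\int_0^1u(s+yt(s))\,dy. \tag{3}
$$

The main case is $R(s)=\rho\max\{s,c_0\}$ with $\rho>1$ and $c_0>0$. Here $t(s)=(\rho-1)s$, and $T$ multiplies the function $1/s$ by $(\ln\rho)/(\rho-1)$. Summing the geometric series gives
$$
\Lambda(s)=\frac1{s(\rho-1-\ln\rho)}. \tag{4}
$$

**Lemma 3.1** *Suppose that $\Lambda_0(s):=2\int_s^\infty t(u)^{-2}\,du$ is finite. Then $\Lambda$ is continuous and nonincreasing, tends to zero at infinity, and satisfies*
$$
\Lambda=1/t+T\Lambda,
\qquad
\Lambda_0\le\Lambda\le\Lambda_0+2/t. \tag{5}
$$

*Proof* The operator $T$ preserves order and maps nonincreasing functions to nonincreasing functions. Thus $\Lambda$ is nonincreasing, and the equation in (5) follows from (3).

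Fix $s$. The function $r(y)=t(s)/t(s+yt(s))$ is nonincreasing on $[0,1]$, with values in $(0,1]$. Put $\bar r=\int_0^1r$. By Fubini's theorem,
$$
t(s)(\Lambda_0-T\Lambda_0)(s)=2\int_0^1(1-y)r(y)^2\,dy. \tag{6}
$$
The right-hand side is at most $1$. By Chebyshev's integral inequality, it is at least $\int_0^1r^2\ge\bar r^2$.

The first of these bounds gives $\Lambda_0\le\Lambda+T^k\Lambda_0$ for every $k$. The number $T^k\Lambda_0(s)$ is at most the mean of $\Lambda_0(s+t(c_0)(y_1+\dots+y_k))$ over $[0,1]^k$, which tends to zero. Hence $\Lambda_0\le\Lambda$.

For $W=\Lambda_0+2/t$, the second bound gives
$$
t(s)(W-TW)(s)\ge\bar r^2+2-2\bar r\ge1.
$$
Hence $W$ majorizes all partial sums in (3).

Finiteness of $\Lambda_0$ forces $t(s)\to\infty$, so $\Lambda(s)\to0$. Continuity follows from $t(s)\Lambda(s)=1+\int_s^{s+t(s)}\Lambda$. ∎

Under the hypothesis of Lemma 3.1, define
$$
\chi(s)=\int_{c_0}^{\max\{s,c_0\}}(\Lambda(c_0)-\Lambda(u))\,du,
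\qquad
\Delta(u,s)=\chi(u)-\chi(s)-\chi'(s)(u-s).
$$
The function $\chi$ is convex and continuously differentiable. Its derivative vanishes on $(-\infty,c_0]$ and increases to the limit $\Lambda(c_0)$.

For $s\ge c_0$, (5) gives $\Delta(R(s),s)=t(s)(\Lambda-T\Lambda)(s)=1$. For $s<c_0$, we have $\Delta(\cdot,s)=\Delta(\cdot,c_0)$. Since $\Delta(\cdot,s)$ is convex and vanishes at $s$, it follows that, for all $s$,
$$
\Delta(R(s),s)=1,
\qquad
\Delta(u,s)>1\quad\text{for }u>R(s). \tag{7}
$$

The next lemma is the contact set estimate. We write $H'(\mu;\cdot)$ for the directional derivative.

**Lemma 3.2** *Let $v$ be a proper convex function on $\mathbb R^N$. Let $H:\mathbb R^N\to\mathbb R$ be convex, with all subgradients in a compact convex set $C$. There is a Borel set $X$ with the following properties.*

*(a) $|X\cap Q|\le|Q|-|Q\ominus C|$ for every compact set $Q$.*

*(b) If $b\in\operatorname{int}\operatorname{dom}v\setminus X$ and $\mu=\nabla v(b)$ exists, then*
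$$
G_v(b,\xi)\ge H(\xi)-H(\mu)-H'(\mu;\xi-\mu)\quad\text{for all }\xi. \tag{8}
$$

*Proof* Suppose first that $v$ and $H$ are finite and smooth. Let $X$ be the open set of points at which (8) fails, and put
$$
\Phi(b)=b-\nabla H(\nabla v(b)).
$$

*Step 1: $Q\ominus C\subset\Phi(Q\setminus X)$.* Let $z\in Q\ominus C$. Since $H^*$ is lower semicontinuous and $\operatorname{dom}H^*\subset C$, the function $v(z+\cdot)-H^*$ attains its maximum at some $y\in C$. Put $b=z+y\in Q$ and $\mu=\nabla v(b)$. For every $y'$,
$$
H^*(y')-H^*(y)\ge v(z+y')-v(b)\ge\langle\mu,y'-y\rangle. \tag{9}
$$
Thus $\mu\in\partial H^*(y)$, that is, $y=\nabla H(\mu)$. Therefore $\Phi(b)=z$.

Given $\xi$, take $y'=\nabla H(\xi)$. The first inequality in (9) yields
$$
\begin{aligned}
G_v(b,\xi)&\ge v(b)-v(z+y')+\langle\xi,y'-y\rangle\\
&\ge H^*(y)-H^*(y')+\langle\xi,y'-y\rangle\\
&=H(\xi)-H(\mu)-\langle y,\xi-\mu\rangle .
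\end{aligned}
$$
Hence $b\notin X$.

*Step 2: the Jacobian of $\Phi$.* Let $b\notin X$, $\mu=\nabla v(b)$, $A=\nabla^2v(b)$ and $M=\nabla^2H(\mu)$. For $e\in\mathbb R^N$, substitute $\xi=\nabla v(b+\tau e)$ in (8). The left-hand side is
$$
v(b)-v(b+\tau e)+\tau\langle\xi,e\rangle=\tfrac12\tau^2\langle Ae,e\rangle+o(\tau^2),
$$
and the right-hand side is $\tfrac12\tau^2\langle AMAe,e\rangle+o(\tau^2)$. Thus $AMA\preceq A$.

It follows that the eigenvalues of the positive semidefinite matrix $A^{1/2}MA^{1/2}$ lie in $[0,1]$. Consequently,
$$
\det\nabla\Phi(b)=\det(\mathrm{Id}-MA)=\det(\mathrm{Id}-A^{1/2}MA^{1/2})\in[0,1].
$$
The area formula and Step 1 give $|Q\ominus C|\le|Q\setminus X|$, which is (a).

*Step 3: the general case.* For large $k$, the function
$$
u_k(b)=\sup_{\|\xi\|_2\le k}\{\langle\xi,b\rangle-v^*(\xi)\}
$$
is finite, convex and $k$-Lipschitz. Let $v_k$ and $H_k$ be the convolutions of $u_k$ and $H$ with an even nonnegative mollifier of radius $k^{-2}$. These functions are smooth and convex, and they have the following properties:

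- $u_k\le v_k\le u_k+1/k$, so $v_k\to v$ on $\operatorname{int}\operatorname{dom}v$;
- $v_k^*(\xi)\le v^*(\xi)$ whenever $\|\xi\|_2\le k$;
- $H_k\to H$ uniformly, and $\nabla H_k$ takes values in $C$.

Let $X_k$ be the set constructed above for $(v_k,H_k)$, and let $X=\liminf_kX_k$. Fatou's lemma gives (a).

Suppose that $b\in\operatorname{int}\operatorname{dom}v$, that $\mu=\nabla v(b)$ exists, and that (8) fails for some $\xi$. Then $\mu_k=\nabla v_k(b)$ tends to $\mu$, and all cluster points of the bounded sequence $\nabla H_k(\mu_k)$ lie in $\partial H(\mu)$. Therefore
$$
\begin{aligned}
\limsup_kG_{v_k}(b,\xi)&\le G_v(b,\xi)<H(\xi)-H(\mu)-H'(\mu;\xi-\mu)\\
&\le\liminf_k\big[H_k(\xi)-H_k(\mu_k)-\langle\nabla H_k(\mu_k),\xi-\mu_k\rangle\big].
\end{aligned}
$$
Hence $b\in X_k$ for all large $k$, so $b\in X$. This proves (b). ∎

We can now prove the universal bound.

**Theorem 3.1** *Let $R$ be a safety rule with $\int_{c_0}^\infty t^{-2}<\infty$. Let $\varepsilon>0$, and put $\ell=\varepsilon\Lambda(c_0)$. Then the failure set $E$ is contained in a Borel set $X$ such that*
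$$
|X\cap Q|\le|Q|-|Q\ominus\ell K|\quad\text{for every compact }Q\subset\mathbb R^N. \tag{10}
$$
*For $R(s)=\rho\max\{s,c_0\}$ with $\rho>1$ and $c_0>0$,*
$$
\ell=\frac{\varepsilon}{c_0(\rho-1-\ln\rho)}. \tag{11}
$$

*Proof* The boundary of $B$ is a null set. If $v^U$ is finite at no interior point of $B$, then $E$ lies in this boundary and there is nothing to prove.

Otherwise, $v^U$ is proper. Apply Lemma 3.2 to $v=v^U$ and
$$
H(\xi)=\varepsilon\chi(\sigma(\xi)).
$$
Since $0\le\chi'\le\Lambda(c_0)$, $\partial\sigma\subset K$ and $0\in K$, all subgradients of $H$ lie in $C=\ell K$. Enlarge the resulting set $X$ by a Borel null set containing the boundary of $B$ and the interior points at which $v^U$ is not differentiable. Then (10) holds.

Suppose, by contradiction, that $b\in E\setminus X$, and let $\mu=\nabla v^U(b)$. By Lemma 2.1, $c^U(b)=\sigma(\mu)$. By Proposition 3.2, there is $\xi$ with
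$$
G_{v^U}(b,\xi)\le\varepsilon,
\qquad
\sigma(\xi)>R(\sigma(\mu)).
$$
Convexity of $\sigma$ gives
$$
H'(\mu;\xi-\mu)\le\varepsilon\chi'(\sigma(\mu))(\sigma(\xi)-\sigma(\mu)).
$$
Hence, by (8) and (7),
$$
G_{v^U}(b,\xi)\ge\varepsilon\Delta(\sigma(\xi),\sigma(\mu))>\varepsilon,
$$
a contradiction. Formula (11) follows from (4). ∎

The right-hand side of (10) is the volume of the boundary layer $Q\setminus(Q\ominus\ell K)$. For boxes, and for all convex bodies if $m=0$, the converse result shows that nearly all of this layer can consist of failures.

**Theorem 3.2** *Fix $m$, $q$, a safety rule $R$ and $\varepsilon>0$. Let $\Omega\subset\mathbb R^N$ be compact, and assume one of the following.*

*(i) We have $\int_{c_0}^\infty t^{-2}<\infty$ and $\Omega\subset\operatorname{int}Q\setminus(Q\ominus\ell K)$, where $\ell=\varepsilon\Lambda(c_0)$. Here $Q$ is a box or, if $m=0$, any convex body.*

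*(ii) We have $\int_{c_0}^\infty t^{-2}=\infty$.*

*Then there is a problem on $S=\mathbb R^N$, with affine constraints and $f^U-f^L\equiv\varepsilon$, for which $\Omega\subset E$. Moreover, for each $b\in\Omega$ there is a realization $\varphi$ such that no $c\le R(c^U(b))$ is exact for $[\varphi,\varphi]$.*

*Proof* (i) Take $g_i(x)=-x_i$ and $h_j(x)=-x_j$. Then $b\in D(b)$ and
$$
p_b(x)=\sum_{i\in I}(b_i-x_i)^++\sum_{j\in J}|b_j-x_j|.
$$
Let $\sigma_Q$ be the support function of $Q$, and put
$$
\Xi=\{\xi:\ \|\xi\|_\infty=1,\ \xi_i\ge0\text{ for }i\in I\},
\qquad
\gamma(x)=\max_{\xi\in\Xi}\{\langle\xi,x\rangle-\sigma_Q(\xi)\}.
$$
The function $\gamma$ is convex, continuous and negative on $\operatorname{int}Q$.

For $b\in\Omega$, we have $b+\ell K\not\subset Q$. Hence $\langle\xi,b\rangle+\ell>\sigma_Q(\xi)$ for some $\xi\in\Xi$. If $m=0$, this follows by separation. For a box, one of the vectors $e_i$, $i\in I$, or $\pm e_j$, $j\in J$, serves. Thus $-\ell<\gamma<0$ on $\Omega$.

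By compactness, we can choose $0<\varepsilon'<\varepsilon$ such that $\ell'=\varepsilon'\Lambda(c_0)$ satisfies $\gamma>-\ell'$ on $\Omega$. For each $b\in\Omega$, choose $s(b)>c_0$ with
$$
\varepsilon'\chi'(s(b))=\gamma(b)+\ell'. \tag{12}
$$
These numbers are bounded, because $\max_\Omega\gamma<0$ and $\varepsilon'\chi'$ tends to $\ell'$. Fix $M>\sup_\Omega R(s(b))$ and define the finite convex functions
$$
f^U(x)=\max_{0\le u\le M}\{u(\gamma(x)+\ell')-\varepsilon'\chi(u)\},
\qquad
f^L=f^U-\varepsilon.
$$

Fix $b\in\Omega$ and write $s=s(b)$. By (12), the maximum defining $f^U(b)$ is attained at $u=s$. Choose $\xi\in\Xi$ attaining $\gamma(b)$. For $0\le u\le M$, the affine function
$$
\alpha_u(x)=u(\langle\xi,x\rangle-\sigma_Q(\xi)+\ell')-\varepsilon'\chi(u)
$$
satisfies
$$
\alpha_u\le f^U,
\qquad
\alpha_u(b)=f^U(b)-\varepsilon'\Delta(u,s). \tag{13}
$$
Since $\langle\xi,x-b\rangle\ge-p_b(x)$, the choice $u=s$ gives $f^U(x)\ge f^U(b)-sp_b(x)$. Hence $v^U(b)=f^U(b)$, $w(b)=\varepsilon$ and $c^U(b)\le s$.

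By (7) and continuity, there is $u\in(R(s),M]$ with $\varepsilon'\Delta(u,s)<\varepsilon$. By (13), $\varphi=\max\{f^L,\alpha_u\}$ is a realization that agrees with $\alpha_u$ near $b$. The point $b$ minimizes $\alpha_u$, and therefore $\varphi$, on $D(b)$.

Choose $k$ with $|\xi_k|=1$, and put $x=b-\tau\xi_ke_k$. For small $\tau>0$,
$$
p_b(x)=\tau,
\qquad
\varphi(x)=\varphi(b)-u\tau .
$$
Thus $b$ does not minimize $\varphi+cp_b$ for any $c<u$. In particular, $\hat c(b)\ge u>R(s)\ge R(c^U(b))$.

(ii) Choose a box $Q$ with $\Omega\subset\operatorname{int}Q$. The margins $t_k(s)=t(s)+(s-k)^+$ satisfy the hypothesis of Lemma 3.1. By (5), the corresponding numbers $\ell_k$ are at least $2\varepsilon\int_{c_0}^kt^{-2}$, so they tend to infinity. For large $k$, the set $Q\ominus\ell_kK$ is empty, and (i) applies to the rule with margin $t_k$. That rule majorizes $R$, so the same problem proves the assertion for $R$. ∎

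The two theorems give the following consequence for random right-hand sides. Here $\Pr(E)$ denotes outer probability, and suprema are taken over all problems of Section 2 with $m$ inequality and $q$ equality constraints, in any number of variables.

**Corollary 3.1** *Let $R$ be a safety rule with $\int_{c_0}^\infty t^{-2}<\infty$, and let $\ell=\varepsilon\Lambda(c_0)$.*

*(i) If $b$ is uniformly distributed on a box with side lengths $\delta_1,\dots,\delta_N$, then*
$$
\sup\Pr(E)=1-\prod_{i\in I}\Big(1-\frac\ell{\delta_i}\Big)^+\prod_{j\in J}\Big(1-\frac{2\ell}{\delta_j}\Big)^+. \tag{14}
$$
*If $m=0$ and $b$ is uniform on a convex body $Q$, the supremum is $1-|Q\ominus\ell K|/|Q|$.*

*(ii) Let $b=b^0+\delta\zeta$, where $\delta>0$ and $\zeta$ is a standard Gaussian vector, and put $a=\ell/\delta$. Then*
$$
\Pr(E)\le1-\exp\Big(-a\sqrt{2\ln(m+2q+1)}-\frac{a^2}2\Big). \tag{15}
$$
*If $q=0$ and $m\ge3$, then $\sup\Pr(E)\ge e^{-1}(1-e^{-a\theta_m})$, where $\theta_m\sim\sqrt{2\ln m}$ is defined by $\Pr(\zeta_1>\theta_m)=1/m$.*

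*If instead $\int_{c_0}^\infty t^{-2}=\infty$, then $\sup\Pr(E)=1$ for every $\varepsilon>0$ and every distribution of $b$.*

*Proof* Assertion (i) and the last assertion follow from Theorems 3.1 and 3.2, by exhausting the relevant open set with compact sets.

For (ii), let $\pi$ be the density of $b$. Apply (10) to the compact sets $\{\pi\ge r\}$ and integrate over $r>0$. This gives
$$
\Pr(X)\le1-\int\min_{y\in\ell K}\pi(z+y)\,dz .
$$
Since $\|y\|_2\le\ell$ on $\ell K$, the integral is at least $\mathbb E\exp(-a\sigma(\zeta)-a^2/2)$. The variable $\sigma(\zeta)$ is the maximum of $m+2q+1$ centered Gaussian variables of variance at most one, so $\mathbb E\sigma(\zeta)\le\sqrt{2\ln(m+2q+1)}$. Jensen's inequality yields (15).

For the lower bound, apply Theorem 3.2 to the boxes $b^0+\delta[-r,\theta_m+a]^m$ and let $r\to\infty$. The supremum is at least the probability that one coordinate of $\zeta$ lies in $(\theta_m,\theta_m+a)$ and all others are at most $\theta_m$. We have $\Pr(\zeta_1>\theta_m+a)\le e^{-a\theta_m}/m$. Hence this probability is at least
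$$
(1-e^{-a\theta_m})(1-1/m)^{m-1}\ge e^{-1}(1-e^{-a\theta_m}). \qquad ∎
$$

In particular, no constant additive margin gives a universal guarantee. For $\beta\ge0$ and $c_0=2$, the margin $t(s)=\sqrt s\,(\ln s)^\beta$ gives one exactly when $\beta>1/2$.

We return to the parameter of [8].

**Corollary 3.2** *Suppose that $f^U-f^L\le\varepsilon$ on $S$. Fix $\lambda\in[0,1]$, $\rho>1$ and $c_0>0$, and define $\ell$ by (11). There is a Borel set $X$ satisfying (10), and hence the upper bounds in Corollary 3.1, with the following property. If $b\notin X$ and $(P_b)$ has a Karush-Kuhn-Tucker point with weight $\lambda$ and multiplier $\xi$, then every*
$$
c>\rho\max\{c_0;\ \xi_i,\ i\in I;\ |\xi_j|,\ j\in J\}
$$
*is exact at $b$ for $f$ and for all of its refinements.*

*Proof* The function $f$ is a refinement of $[f_\lambda-\lambda\varepsilon,\ f_\lambda+(1-\lambda)\varepsilon]$. Apply Theorem 3.1 to this larger enclosure. If the stated Karush-Kuhn-Tucker point exists, its optimal value interval has length $\varepsilon$, and (1) bounds its nominal threshold by $\sigma(\xi)$. Proposition 3.1(i) completes the proof. ∎

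For instance, take $\rho=2$, $\varepsilon=10^{-3}c_0\delta$ and a million inequality constraints. The Gaussian bound (15) is then below $0.018$, whatever the convex data.

**Remark 3.1** Theorem 3.1 places no bound on $f^U-f^L$. It involves only the length of the optimal value interval at the given right-hand side. It therefore also covers interval coefficients, for which $f^U-f^L$ is usually unbounded.

We illustrate the results with three examples. The first shows that a margin is needed even for a single interval coefficient.

**Example 3.1** Minimize $[1,k]x^2$ over $\mathbb R$ subject to $x=b$, where $k>1$ and $b\ne0$. All Karush-Kuhn-Tucker multipliers have absolute value at most $2k|b|$. Here
$$
w(b)=(k-1)b^2,
\qquad
G_{v^U}(b,\xi)=\frac{(\xi-2kb)^2}{4k}.
$$
Proposition 3.2 gives $\hat c(b)=2|b|\big(k+\sqrt{k^2-k}\big)$. Thus an interval of relative width one percent calls for a margin of about ten percent.

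The second example shows that an exceptional set of right-hand sides cannot be avoided.

**Example 3.2** Let $M,\varepsilon>0$. Minimize $[Mx^+,Mx^++\varepsilon]$ over $\mathbb R$ subject to $x\ge b$, where $b=-\varepsilon/(2M)$. Every multiplier is zero, $c^U(b)=0$, and every $c>0$ is exact for $f$. However, the realization $(Mx+\varepsilon)^+$ has threshold $M$. Since $M$ is arbitrary, no finite function of $c^U(b)$ and $\varepsilon$ bounds $\hat c(b)$.

The last example explains the constant in (11).

**Example 3.3** Let $S=(-\infty,0)$, $f^U(x)=-\kappa\ln(-x)$ with $\kappa>0$, and $f^L=f^U-\varepsilon$. Impose the constraint $x=b$. Then $c^U(b)=\kappa/|b|$. The gap $G_{v^U}(b,\xi)$ is infinite for $\xi\le0$, and
$$
G_{v^U}(b,\xi)=\kappa(r-1-\ln r)\quad\text{for }r=\xi/c^U(b)>0.
$$
By Proposition 3.2, $\hat c(b)=\rho_*c^U(b)$, where $\rho_*>1$ solves $\rho_*-1-\ln\rho_*=\varepsilon/\kappa$. If $\kappa<\varepsilon/(\rho-1-\ln\rho)$, the rule $\rho\max\{s,c_0\}$ fails on all of $[-\kappa/c_0,0)$. The length of this interval can be made arbitrarily close to $\ell$.

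## 4 Conclusions

A penalty parameter that is exact for a convex interval-valued objective need not be exact for the convex objectives it encloses. We have computed the threshold that serves all of them. We have also determined the worst-case probability that a safety rule falls below this threshold while the optimal value interval has length at most $\varepsilon$, for a right-hand side uniformly distributed on a box. The data enter the answer only through $\varepsilon$ and the numbers of constraints. Among positive continuous nondecreasing margins, a universal guarantee exists exactly when $\int^\infty t^{-2}<\infty$.

Two questions remain. For Gaussian right-hand sides and many inequality constraints, our upper and lower bounds differ by a constant factor, and the exact worst-case probability is unknown. When inequality constraints are present, we have proved that (10) is sharp only for boxes.

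## References

1. Ishibuchi, H., Tanaka, H.: Multiobjective programming in optimization of the interval objective function. Eur. J. Oper. Res. **48**, 219–225 (1990)
2. Wu, H.C.: The Karush–Kuhn–Tucker optimality conditions in an optimization problem with interval-valued objective function. Eur. J. Oper. Res. **176**, 46–59 (2007)
3. Hladík, M.: Optimal value bounds in nonlinear programming with interval data. TOP **19**, 93–106 (2011)
4. Eremin, I.I.: The penalty method in convex programming. Cybern. Syst. Anal. **3**, 53–56 (1967)
5. Zangwill, W.I.: Nonlinear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
6. Bertsekas, D.P.: Necessary and sufficient conditions for a penalty method to be exact. Math. Program. **9**, 87–99 (1975)
7. Jayswal, A., Banerjee, J.: An exact $l_1$ penalty approach for interval-valued programming problem. J. Oper. Res. Soc. China **4**, 461–481 (2016)
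8. Antczak, T.: Exactness property of the exact absolute value penalty function method for solving convex nondifferentiable interval-valued optimization problems. J. Optim. Theory Appl. **176**, 205–224 (2018)
9. Khatri, J., Prasad, A.K.: Exact $l_1$ penalty function for nonsmooth multiobjective interval-valued problems. Kybernetika **60**, 652–681 (2024)
10. Nedić, A., Ozdaglar, A.: Approximate primal solutions and rate analysis for dual subgradient methods. SIAM J. Optim. **19**, 1757–1780 (2009)
11. Spingarn, J.E., Rockafellar, R.T.: The generic nature of optimality conditions in nonlinear programming. Math. Oper. Res. **4**, 425–430 (1979)
12. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Am. Math. Soc. **139**, 2519–2527 (2011)
13. Chazal, F., Cohen-Steiner, D., Mérigot, Q.: Boundary measures for geometric inference. Found. Comput. Math. **10**, 221–240 (2010)
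14. Carlier, G., Delalande, A., Mérigot, Q.: Quantitative stability of the pushforward operation by an optimal transport map. Found. Comput. Math. (2024)
15. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society, Providence (1995)
16. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Am. Math. Soc. **27**, 1–67 (1992)
17. Hayman, W.K.: The local growth of power series: a survey of the Wiman–Valiron method. Can. Math. Bull. **17**, 317–358 (1974)
18. Chernozhukov, V., Chetverikov, D., Kato, K.: Detailed proof of Nazarov's inequality. arXiv:1711.10696 (2017)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
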